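# Sharp Smoothness Thresholds for Efficient Estimation of High Dimensional Additive Functions under Regular Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf x_i=\boldsymbol\theta+\boldsymbol\varepsilon_i$, $i=1,\dots,n$, be observations in dimension $d=\lceil n^\alpha\rceil$. The noise entries are i.i.d. with a density $p$ of mean zero, finite variance and finite Fisher information. We ask how much Hölder smoothness guarantees that an additive function of $\boldsymbol\theta$ can be estimated efficiently. For every known $p$ that is positive and satisfies a smoothness condition outside a compact set, we give a formula for the critical smoothness. It involves a random walk whose step density is proportional to the squared modulus of the characteristic function. The threshold is $1+\alpha$ for Gaussian noise, which answers a question of Zhou and Li. For Laplace noise it is $(1+\alpha)\min\{1,4/(2\alpha+3)\}$, which is below $2$ for every $\alpha$. When the characteristic function of such a density decays with order $\gamma>3/2$, we find the minimax risk up to constants. We also treat an unknown $p$ in a sufficiently large class of symmetric densities with this decay and matching derivative bounds. There we find the risk up to a factor $n^{o(1)}$, and the threshold is $(1+\alpha)\min\{1,(4\gamma-1)/(2\alpha+5)\}$.

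## 1. Introduction

Suppose that we observe

$$\mathbf x_i=\boldsymbol\theta+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\boldsymbol\theta\in\mathbb R^d$ is unknown and $d=\lceil n^\alpha\rceil$ for a fixed $\alpha>0$. The entries $\varepsilon_{ij}$ are i.i.d. with density $p$ and characteristic function $\varphi$. Throughout, $p$ has mean zero, finite variance and finite Fisher information $I$. The target is

$$f(\boldsymbol\theta)=\sum_{j=1}^d f_j(\theta_j),\tag{1.2}$$

with known components $f_j$ of Hölder smoothness $\beta$.

For Gaussian noise and $\alpha<1$, Zhou and Li (2021) applied the iterative bootstrap of Koltchinskii and Zhilova (2021) to each component. They obtained an efficient estimator with risk of order $d/n$ for $\beta\ge2$, and showed that the plug-in estimator suffices for $1+\alpha<\beta<2$. They asked whether the threshold $1+\alpha$ is sharp and whether the plug-in estimator is optimal below it. They also asked for guarantees when the noise level has to be estimated.

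Later work extended upper bounds of Gaussian type to other noise distributions, see Zhou, Li and Zhang (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026). In particular, Zhou, Li and Zhang carried the logarithmic gain of Cai and Low (2011) for the $\ell_1$-norm over to non-Gaussian noise. Collier and Comminges (2019) found optimal rates for many nonsmooth additive functionals of Gaussian means. For identical components, Polyanskiy and Wu (2019) reduced the risk in general models to an implicit $\chi^2$-modulus, up to an additive error.

Each coordinate of (1.1) is locally asymptotically normal, so one might expect the Gaussian answer to hold for every $p$. For fixed $n$, deconvolution rates do depend on the decay of $\varphi$ (Fan, 1991; Delaigle, Hall and Meister, 2008). For growing $n$, however, the usual approach starts by averaging the replicates (Delaigle and Meister, 2008; Jochmans and Weidner, 2018), which makes the noise nearly Gaussian. We show that the Gaussian answer can be too pessimistic by a power of $n$, and we identify what replaces it.

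Let $\xi_1,\xi_2,\dots$ be i.i.d. with density $|\varphi|^2/\|\varphi\|_2^2$, and put

$$\Pi_m(\omega)=\mathbb P\{|\xi_1+\dots+\xi_m-\omega|\le\sqrt m\},\qquad
\beta^*(\alpha,p)=\limsup_{m\to\infty}\ \sup_{\omega\ge\sqrt m}\frac{\log\dfrac{m}{m^{-\alpha}+\Pi_m(\omega)}}{2\log\omega}.\tag{1.3}$$

Our main result is that $\beta^*(\alpha,p)$ is the efficiency threshold for every known *regular* density. Regularity asks only for positivity and for smoothness outside a compact set (Definition 2). Above the threshold, every additive function in the class has an efficient estimator. Below it, the minimax risk exceeds $d/n$ by a power of $n$ for infinitely many $n$. The table lists the cases that we evaluate, with $\gamma>3/2$.

| Noise | Threshold |
|---|---|
| Gaussian | $1+\alpha$ |
| known, regular of order $\gamma$ (Laplace: $\gamma=2$) | $(1+\alpha)\min\{1,\ 2\gamma/(2\alpha+3)\}$ |
| unknown, in a sufficiently large class $\mathcal P_\gamma$ (Definition 3) | $(1+\alpha)\min\{1,\ (4\gamma-1)/(2\alpha+5)\}$ |

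**Contributions and paper organization.** Section 2 contains the definitions. Section 3 constructs an estimator that removes bias at frequencies far above $\sqrt n$, using products of statistics computed from individual observations. Section 4 proves efficiency and asymptotic normality. Section 5 gives the matching lower bounds, through an inequality that bounds distances between mixtures by expectations over a random walk. Section 6 treats unknown noise, and Section 7 concludes. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notations

We write $a\lesssim b$ if $a\le Cb$ for all large $n$. The constant may depend on $\alpha,\beta,p$ and on fixed auxiliary parameters, but not on $n$, $m$, $f$, $\boldsymbol\theta$ or the frequency $\omega$.

The Fourier transform is $\hat g(u)=\int g(x)e^{-iux}dx$, and $\varphi(u)=\mathbb Ee^{iu\varepsilon}$. The operator $M(D)$ multiplies $e^{iux}$ by $M(u)$, so that $\mathbb Eg(\theta+\varepsilon)=\varphi(D)g(\theta)$. Its norm on $L^\infty$ is unchanged when $M$ is dilated, and

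$$\|M(D)g\|_\infty\lesssim(\|M\|_2+\|M'\|_2)\|g\|_\infty.\tag{2.1}$$

We fix an even smooth $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$, and set $P_\omega=\kappa(D/\omega)$. The $L^2$-Sobolev spaces are denoted by $H^N$.

### 2.2. Additive Functions and Noise Densities

**Definition 1.** *For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, the class $\mathcal F_d^\beta$ consists of the functions (1.2) with $\|f_j^{(r)}\|_\infty\le1$ for $r\le\ell$ and $|f_j^{(\ell)}(x)-f_j^{(\ell)}(y)|\le|x-y|^{\beta-\ell}$ on $\mathbb R$. The minimax risk is*

$$\mathcal R_n(\beta,p)=\sup_{f\in\mathcal F_d^\beta}\ \inf_{T}\ \sup_{\boldsymbol\theta\in\mathbb R^d}\mathbb E\big(T-f(\boldsymbol\theta)\big)^2 .$$

We write $\beta'=\beta\wedge\frac32$. Taylor's formula gives

$$\|f_j-P_\omega f_j\|_\infty\lesssim\omega^{-s},\qquad \omega>0,\quad 0<s\le\beta.\tag{2.2}$$

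Finite Fisher information implies that $p$ is bounded and continuous and that $p'\in L^2$. Hence $\int(1+u^2)|\varphi|^2<\infty$, and the steps $\xi_i$ have finite variance.

**Definition 2.** *The density $p$ is **regular** if it is positive everywhere and, for some $x_0$, it is infinitely differentiable on $\{|x|>x_0-1\}$ and each function*

$$x\mapsto \mathbf 1\{|x|>x_0\}\sup_{|t|\le1}|p^{(r)}(x-t)|/p(x),\qquad r\ge0,$$

*has finite moments of all orders under $p$. It is **regular of order** $\gamma>3/2$ if also $\int_u^{u+1}|\varphi|^2\asymp u^{-2\gamma}$ as $u\to\infty$.*

Gaussian and logistic densities are regular. The Laplace density is regular of order $2$, and so is a centered Gaussian density with any positive amount of Laplace contamination. The variance-gamma density, with $\varphi(u)=(1+u^2)^{-\gamma/2}$, is regular of order $\gamma$.

### 2.3. Long Steps of the Random Walk

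Let $\nu_m(du)=|\varphi(u)|^2\mathbf 1\{|u|>\sqrt m\}du$. The total mass of $m\nu_m$ is bounded. For an integer $k\ge1$, define

$$\Gamma_{m,k}(\omega)=(\delta_0+m\nu_m)^{*k}\big([\omega-2k\sqrt m,\ \omega+2k\sqrt m]\big).$$

This measures the ways of getting close to $\omega$ with at most $k$ long steps.

**Lemma 1.** The following bounds hold for large $m$, uniformly in $\omega$.

(a) For each fixed $k$, $\Gamma_{m,k}(\omega)\lesssim\Pi_m(\omega)$.

(b) Given $\eta,B,C_1>0$, there is a $k$ with the following property. Let $\zeta_1,\dots,\zeta_{m_0}$ be i.i.d. and symmetric, with $m_0\le m^{1-\eta}$ and $\mathbb E\zeta_1^2\le C_1$. Suppose that on $\{|u|>\sqrt m\}$ their law is at most $C_1\nu_m$ plus a measure of mass at most $C_1m^{-B-1}$. Then

$$\mathbb P\Big\{\Big|\sum_i\zeta_i-\omega\Big|\le\sqrt m\Big\}\lesssim\Gamma_{m,k}(\omega)+m^{-B}.$$

The proof is in Appendix A.1. Our general risk bounds are expressed through

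$$\mathcal B(m)=\sup_{\omega\ge\sqrt m}\frac{d\,\omega^{-2\beta}}{d^{-1}+\Pi_m(\omega)}.\tag{2.3}$$

## 3. Bias Reduction

The estimator has three parameters: a fixed integer $k\ge1$, an integer $L\ge0$, and $b\in[1,\sqrt{\log n}]$. We require $b=1$ whenever $L\ge1$. Put

$$\omega_l=2^l\sqrt n,\qquad \mathcal A_l=\{\omega_l/8\le|u|\le2\omega_l\},\qquad \Gamma^{(l)}=\inf_{\mathcal A_l}\Gamma_{n,k},$$

and assume that $\Gamma^{(l)}>0$ for $1\le l\le L$.

**Low frequencies.** Let $\bar x_j$ be the sample mean of coordinate $j$, let $\Phi_n(u)=\varphi(u/n)^n$, and define

$$G_j=\big(\Phi_n(D)^{-1}P_{b\sqrt n}f_j\big)(\bar x_j).$$

This is Fourier deconvolution, as in Stefanski and Carroll (1990) and Zhou and Li (2019). The operator $\Phi_n(D)^{-1}$ is the formal sum of the series that the iterative bootstrap truncates.

**High frequencies.** Take $k+2$ disjoint blocks of $n'=\lfloor n/(k+2)\rfloor$ observations. Let $y_j$ and $z_j$ be the means of coordinate $j$ in the first two blocks, and call the other blocks $I_1,\dots,I_k$. Fix a real Schwartz function $\chi$, with $\hat\chi$ supported in $[-1/4,1/4]$, such that

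$$c_n:=\mathbb E\chi\big(\sqrt n(\theta_j-y_j)\big)\ge1/2 .$$

A sufficiently wide dilation of any band-limited Schwartz function equal to $1$ at zero will do. The constant $c_n$ does not depend on $\theta_j$. Localize the high frequency part of $f_j$ by

$$v_j(t)=c_n^{-1}\chi\big(\sqrt n(t-y_j)\big)\,(P_{\omega_L}-P_{\omega_0})f_j(t).\tag{3.1}$$

Let $p^\sharp=\mathbf 1\{|D|>\sqrt n\}p$ and $\hat W(u)=n^{-1/2}\kappa\big(u/(4k\sqrt n)\big)/\Phi_{n'}(u)$, and set

$$Z_j(t)=W(z_j-t)\prod_{r=1}^k\Big(1+\sum_{i\in I_r}p^\sharp(x_{ij}-t)\Big).$$

Its mean has the form $K(\theta_j-t)$ for a known function $K$. The estimator is

$$\hat f=\sum_{j=1}^d(G_j+U_j),\qquad U_j=\int\big(\hat K(D)^{-1}v_j\big)(t)\,Z_j(t)\,dt,\tag{3.2}$$

where $U_j=0$ if $L=0$.

**Theorem 3.1.** *Uniformly in $f\in\mathcal F_d^\beta$, $\boldsymbol\theta$ and $j$,*

$$|\mathbb E\hat f-f(\boldsymbol\theta)|\lesssim d\,(b\omega_L)^{-\beta},\qquad
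\mathbb E\big(G_j+U_j-f_j(\bar x_j)\big)^2\lesssim\Lambda_n:=e^{Cb^2}n^{-\beta'}+\sum_{l=1}^L\frac{\omega_l^{-2\beta}}{\Gamma^{(l)}}.$$

*Consequently, with $\mathcal E_n=d(b\omega_L)^{-2\beta}+\Lambda_n$,*

$$\mathbb E\big(\hat f-f(\boldsymbol\theta)\big)^2\lesssim d/n+d\,\mathcal E_n .\tag{3.3}$$

**Corollary 3.1.** Suitable choices of the parameters give the following bounds.

(i) $\mathcal R_n(\beta,p)\lesssim d/n+d^2(n\log n)^{-\beta}$.

(ii) For fixed $\eta>0$ and $1\le m\le n^{1-\eta}$, $\ \mathcal R_n(\beta,p)\lesssim d/n+\mathcal B(m)\log n$.

(iii) If $p$ is regular of order $\gamma$ and $\alpha>\gamma-3/2$, then $\mathcal R_n(\beta,p)\lesssim d/n+d^2(dn^{3/2})^{-\beta/\gamma}$.

The proofs are in Appendices A.2 and A.3. Parts (i) and (ii) do not require regularity.

**Remark 1.** Laplace noise shows where the gain comes from. For smooth $v$, the statistic $(v-v'')(x_{ij})$ is unbiased for $v(\theta_j)$. If $v$ is bounded and has frequency $\omega$, its variance is $O(\omega^4)$. Averaging over $i$ gains a factor $n$, and restricting $v$ to a window of length $n^{-1/2}$ gains another $\sqrt n$. With $d$ coordinates, frequencies up to $(dn^{3/2})^{1/4}$ can therefore be recovered. This exceeds $\sqrt n$ by a power of $n$ once $\alpha>1/2$. The products in $Z_j$ handle frequencies that lie in gaps of $\varphi$, by writing them as sums of several other frequencies.

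## 4. Normal Approximation

Let $\mathsf s=-p'/p$. Adding a term of mean exactly zero to (3.2) brings its variance down to the Fisher bound.

**Theorem 4.1.** *Suppose that $p$ is known, and that $\beta>\beta^*(\alpha,p)$ or $\beta\ge1+\alpha$. Then there are estimators $\tilde f$ such that, uniformly in $f\in\mathcal F_d^\beta$ and $\boldsymbol\theta$,*

$$\mathbb E\Big(\tilde f-f(\boldsymbol\theta)-\frac1{nI}\sum_{i,j}f_j'(\theta_j)\,\mathsf s(\varepsilon_{ij})\Big)^2=o(d/n).\tag{4.1}$$

*In particular, for each $c>0$ and uniformly over $\|\nabla f(\boldsymbol\theta)\|\ge c\sqrt d$,*

$$\frac{\sqrt{nI}\,\big(\tilde f-f(\boldsymbol\theta)\big)}{\|\nabla f(\bar{\mathbf x})\|}\Rightarrow\mathcal N(0,1).$$

The proof is in Appendix A.4. Formula (1.3) gives $1\le\beta^*\le1+\alpha$, so the gradient exists.

**Remark 2.** We call estimators satisfying (4.1) efficient, for the following reason. Suppose that $\|\nabla f(\boldsymbol\theta)\|\ge c\sqrt d$, and consider the segment of half-length $T/\sqrt n$ centered at $\boldsymbol\theta$ in the gradient direction. Along it, the derivative of $f$ is $(1+o(1))\|\nabla f(\boldsymbol\theta)\|$. By the van Trees inequality (Gill and Levit, 1995), every estimator has maximal risk at least $(1-o(1))\|\nabla f(\boldsymbol\theta)\|^2/(nI+\pi^2n/T^2)$ on this segment.

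## 5. Minimax Lower Bound

The next inequality shows that the random walk also limits what any estimator can do. Put $\delta=n^{-1/2}$ and $\varrho_n(u)=\delta(1+\delta|u|)^{-N}$, where $N\ge4$ is any fixed integer.

**Lemma 2.** Let $p$ be regular. There are i.i.d. symmetric variables $\zeta_1,\dots,\zeta_n$, whose law away from zero is at most $C(\nu_n+n^{-1}\varrho_n\,du)$, such that every finite signed measure $\lambda$ on $[-\delta,\delta]^n$ satisfies

$$\int_{\mathbb R^n}\frac{(p^{\otimes n}*\lambda)^2}{p^{\otimes n}}\lesssim\mathbb E\,|\hat\lambda(\zeta_1,\dots,\zeta_n)|^2 .\tag{5.1}$$

We combine it with the method of two priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

**Theorem 5.1.** *Let $p$ be regular, and let $\beta,\eta>0$. For all positive integers $m\le n^{1-\eta}$ and $m'\ge n^{1+\eta}$,*

$$d/n+\mathcal B(m')\ \lesssim\ \mathcal R_n(\beta,p)\ \lesssim\ d/n+\mathcal B(m)\log n .\tag{5.2}$$

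*If $\beta>\beta^*(\alpha,p)$, then $\mathcal R_n(\beta,p)\asymp d/n$ and efficient estimators exist. If $\beta<\beta^*(\alpha,p)$, there is a $c>0$ such that $\mathcal R_n(\beta,p)\ge n^{c}\,d/n$ for infinitely many $n$.*

For the two most common kinds of noise, the risk can be found up to constants.

**Theorem 5.2.** *Let $\beta>0$.*

*(i) If $\int_{|u|>t}|\widehat{\sqrt p}(u)|^2du=O(t^{-2(1+\alpha)})$ as $t\to\infty$, then, whether or not $p$ is regular,*

$$\mathcal R_n(\beta,p)\asymp d/n+d^2(n\log n)^{-\beta}.$$

*(ii) If $p$ is regular of order $\gamma$, then*

$$\mathcal R_n(\beta,p)\asymp d/n+d^2\Big(n\log n\ \vee\ (dn^{3/2})^{1/\gamma}\Big)^{-\beta}.$$

The proofs are in Appendices A.5 to A.7. All lower bounds use only $\boldsymbol\theta\in[-1,1]^d$.

**Remark 3.** Part (i) covers Gaussian noise for every $\alpha$. Together with Theorem 4.1, it shows that efficient estimation over $\mathcal F_d^\beta$ is then possible exactly when $\beta\ge1+\alpha$. The plug-in estimator is not rate optimal for $\beta<1+\alpha$. Indeed, for $f_j(t)=cn^{-\beta/2}\cos(\sqrt n\,t)$, its bias at zero is of order $dn^{-\beta/2}$.

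**Remark 4.** Part (ii) gives the second row of the table in Section 1. The Gaussian rate holds for $\alpha\le\gamma-3/2$. In higher dimensions its second term improves by a power of $n$. For Laplace noise, $\beta=2$ suffices for efficiency in every polynomial dimension, whereas Gaussian noise needs unbounded smoothness as $\alpha$ grows.

## 6. Adaptation

For a single location parameter, not knowing a symmetric noise density costs nothing asymptotically (Stone, 1975). For additive functions it can change the threshold.

**Definition 3.** *Given $\gamma>3/2$ and positive constants $(C_r)_{r\ge0}$, let $\mathcal P_\gamma$ be the set of symmetric densities with finite Fisher information such that*

$$\varphi(u)\ge C_0^{-1}(1+|u|)^{-\gamma},\qquad|\varphi^{(r)}(u)|\le C_r(1+|u|)^{-\gamma-r}\quad(r\ge0).$$

*The risk $\mathcal R_n(\beta,\mathcal P_\gamma)$ is as in Definition 1, with the inner supremum taken over both $\boldsymbol\theta$ and $p\in\mathcal P_\gamma$.*

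Put

$$\omega_\dagger=\sqrt n\vee(dn^{5/2})^{1/(4\gamma-1)},\qquad\beta^\dagger=(1+\alpha)\min\Big\{1,\frac{4\gamma-1}{2\alpha+5}\Big\}.$$

**Theorem 6.1.** *Let $\beta,\eta>0$ and let $\mathcal P_\gamma$ be nonempty.*

*(i) We have $\mathcal R_n(\beta,\mathcal P_\gamma)\lesssim d/n+n^{\eta}d^2\omega_\dagger^{-2\beta}$. If $\beta>\beta^\dagger$, there are estimators that do not depend on $p$ and satisfy (4.1) for every $p\in\mathcal P_\gamma$.*

*(ii) There is a sequence $(C_r^0)$, depending only on $\gamma$, such that if $C_r\ge C_r^0$ for all $r$, then $\mathcal R_n(\beta,\mathcal P_\gamma)\gtrsim d/n+n^{-\eta}d^2\omega_\dagger^{-2\beta}$.*

The proof is in Appendices A.8 and A.9. As in Delaigle, Hall and Meister (2008), we learn $\varphi^2$ from differences of replicates. To reach the optimal rate, the high frequency statistics retain only observations near a pilot estimate. The lower bound offsets a change of noise by a change of prior, an idea used by Neumann (1997) in deconvolution.

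**Remark 5.** Let $\alpha>\gamma-3/2$ and $2\gamma(1+\alpha)/(2\alpha+3)<\beta<\beta^\dagger$, which is a nonempty range. A statistician who is told $p$ attains the rate $d/n$ uniformly over $\mathcal P_\gamma$ (Appendix A.8). Under the condition in (ii), one who is not told $p$ loses a power of $n$. For $d=n^2$, the threshold is $3$ for Gaussian noise, $12/7$ for Laplace noise, and $7/3$ for unknown noise in $\mathcal P_2$.

## 7. Conclusion and Discussion

In model (1.1), the Fisher information determines the efficient variance for an additive function. The smoothness needed to attain that variance depends on finer properties of the noise, and for regular densities it is given by (1.3). It never exceeds the Gaussian value $1+\alpha$.

Several questions remain. Our proofs use independent, identically distributed noise entries, and the estimators are tuned with knowledge of $\beta$. The lower bound in (5.2) needs regularity, so it does not cover densities that vanish somewhere. For general regular densities, the two sides of (5.2) use sample sizes $n^{1\pm\eta}$. For unknown noise, the factors $n^{\pm\eta}$ leave the endpoint $\beta=\beta^\dagger$ undecided.

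## A. Proofs

### A.1. Proof of Lemma 1

Call a step long if its absolute value exceeds $\sqrt m$, and let $E=[\omega-2k\sqrt m,\omega+2k\sqrt m]$.

(a) Fix $l\le k$. Among $m-l$ steps, none is long with probability tending to one, because $\mathbb E\xi_1^2<\infty$. By the central limit theorem, their sum lies within $\sqrt m$ of any given point of $[-2k\sqrt m,2k\sqrt m]$ with probability bounded below. Restricting to paths with exactly $l$ long steps gives $\Pi_m(\omega)\gtrsim\binom ml\nu_m^{*l}(E)$. Sum over $l\le k$.

(b) The probability of more than $k$ long steps is at most $(C_1m_0/m)^{k+1}$. The truncated variables $\zeta_i\mathbf 1\{|\zeta_i|\le\sqrt m\}$ are centered. By Bennett's inequality, their sum exceeds $k\sqrt m$ in absolute value with probability at most $2(eC_1m_0/(km))^k$. Both probabilities are $O(m^{-B})$ if $k\ge B/\eta$.

Outside these two events, the event in (b) forces the sum of the $l\le k$ long steps to lie in $E$. Let $\varsigma$ be the additional measure in the hypothesis. A union bound gives the probability bound

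$$\sum_{l\le k}(C_1m\nu_m+m\varsigma)^{*l}(E)\lesssim\Gamma_{m,k}(\omega)+m^{-B},$$

since $m\nu_m$ has bounded mass and $m\varsigma$ has mass $O(m^{-B})$. ∎

### A.2. Proof of Theorem 3.1

**A multiplier bound.** Let $M$ be continuously differentiable and supported in $[-b,b]$, with $|M(s)|\le Bs^2$ and $|M'(s)|\le B|s|$. Then

$$\|M(D/\sqrt n)f_j\|_\infty\lesssim Bb^2n^{-\beta'/2}.\tag{A.1}$$

Indeed, by (2.1) the operator $M(D/\sqrt n)P_a$ has norm $O(Ba^2/n)$. With $a_l=2^{l+1}b\sqrt n$, it follows that

$$M(D/\sqrt n)f_j=\sum_{l\le0}M(D/\sqrt n)P_{2a_l}(P_{a_l}-P_{a_{l-1}})f_j .$$

By (2.2), term $l$ is $O(Ba_l^{2-\beta'}/n)$. Summing the geometric series gives (A.1).

**Low frequencies.** By construction, $\mathbb EG_j=P_{b\sqrt n}f_j(\theta_j)$. Near zero, $|\log\varphi(t)|\le Ct^2$ and $|(\log\varphi)'(t)|\le C|t|$. Hence (A.1) applies to $M(s)=\kappa(s/b)(\varphi(s/\sqrt n)^{-n}-1)$ with $B=Ce^{Cb^2}$. Together with (2.2), this gives

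$$|G_j-f_j(\bar x_j)|\lesssim e^{Cb^2}n^{-\beta'/2}.\tag{A.2}$$

**The mean of $U_j$.** Define $K_0$ by $\hat K_0(u)=n^{-1/2}\kappa(u/(4k\sqrt n))$, and let

$$\rho(t)=\int p^\sharp(x-t)p(x)\,dx=\int p^\sharp(x-t)p^\sharp(x)\,dx=\frac1{2\pi}\int e^{iut}\nu_n(du).$$

Then $n\rho(0)\lesssim1$ and $\mathbb EW(z_j-t)=K_0(\theta_j-t)$. Independence of the blocks gives $K=K_0(1+n'\rho)^k$, so

$$\hat K=\hat K_0*\Big(\delta_0+\frac{n'}{2\pi}\nu_n\Big)^{*k}\gtrsim n^{-1/2}\Gamma_{n,k}.$$

Write $v_j=\sum_{l=1}^Lv_{jl}$, where $v_{jl}$ is (3.1) with $P_{\omega_l}-P_{\omega_{l-1}}$ in place of $P_{\omega_L}-P_{\omega_0}$. Then

$$\operatorname{supp}\hat v_{jl}\subset\mathcal A_l,\qquad\|v_{jl}\|_\infty\lesssim\omega_l^{-\beta},\qquad\|v_{jl}\|_2^2\lesssim n^{-1/2}\omega_l^{-2\beta}.\tag{A.3}$$

Thus $\hat K(D)^{-1}v_j\in L^2$. Since $p^\sharp$ is bounded, $\|Z_j\|_2$ has a deterministic bound, and Fubini's theorem gives $\mathbb E[U_j\mid y_j]=v_j(\theta_j)$. By the definition of $c_n$, $\mathbb EU_j=(P_{\omega_L}-P_{\omega_0})f_j(\theta_j)$. Hence $\mathbb E(G_j+U_j)=P_{b\omega_L}f_j(\theta_j)$, and the bias bound follows from (2.2).

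**The second moment of $U_j$.** Let $\mu$ be a finitely supported real measure. For one block, put $Y(t)=1+\sum_{i\in I_r}p^\sharp(x_{ij}-t)$. The variable $(p^\sharp*\mu)(x_{ij})$ has second moment at most $\|p\|_\infty\|p^\sharp*\mu\|_2^2$. Its mean is $\langle p^\sharp*\mu,p^\sharp(\cdot-\theta_j)\rangle$, whose square is at most $\rho(0)\|p^\sharp*\mu\|_2^2$. Therefore

$$\mathbb E\Big(\int Yd\mu\Big)^2\lesssim\mu(\mathbb R)^2+n'\|p^\sharp*\mu\|_2^2=\iint\big(1+n'\rho(t-s)\big)\mu(dt)\mu(ds).$$

The density of $z_j$ is at most $\frac{n'}{2\pi}\int|\varphi|^{n'}\lesssim\sqrt n$. Here we use that $|\varphi(t)|\le e^{-ct^2}$ near zero, that $|\varphi|$ stays away from one elsewhere, and that $\varphi\in L^2$. Also, $|\Phi_{n'}|$ is bounded below on the support of $\hat W$. Hence

$$\mathbb E\Big(\int W(z_j-t)\mu(dt)\Big)^2\lesssim\sqrt n\int|\hat W|^2|\hat\mu|^2\lesssim\iint K_0(t-s)\mu(dt)\mu(ds).$$

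By the Schur product theorem, such inequalities between positive semidefinite kernels can be multiplied. So $CK(t-s)-\mathbb EZ_j(t)Z_j(s)$ is positive semidefinite. Both kernels are continuous and define bounded forms on $L^2$, so we may test against $\hat K(D)^{-1}v_j$, conditionally on $y_j$. The sets $\mathcal A_l$ have bounded overlap, and (A.3) gives

$$\mathbb E[U_j^2\mid y_j]\lesssim\int\frac{|\hat v_j|^2}{\hat K}\lesssim\sum_{l=1}^L\frac{\omega_l^{-2\beta}}{\Gamma^{(l)}} .$$

With (A.2), this proves the second bound. Finally, $\operatorname{Var}f_j(\bar x_j)\lesssim n^{-(\beta\wedge1)}\le n^{-1}+\Lambda_n$, and the coordinates are independent. This gives (3.3). ∎

### A.3. Proof of Corollary 3.1

(i) Take $L=0$ and $b=c\sqrt{\log n}$. Then $\Lambda_n=n^{Cc^2-\beta'}$. For small $c$, this is $o(1/n)$ if $\beta>1$, and $o(d(n\log n)^{-\beta})$ if $\beta\le1$.

(ii) Lemma 1(b), applied at level $n$ to $\xi_1,\dots,\xi_m$, gives a $k$ with $\Pi_m\lesssim\Gamma_{n,k}+d^{-1}$. Since $\mathcal A_l\subset\{|u|\ge\sqrt m\}$,

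$$\frac{d\,\omega_l^{-2\beta}}{d^{-1}+\Gamma^{(l)}}\lesssim\mathcal B(m),\qquad l\ge1.$$

Let $L$ be the largest integer such that $\Gamma^{(l)}\ge1/d$ and $\omega_l^{2\beta}\le n^2d$ for all $1\le l\le L$. Then $L\lesssim\log n$. One of the two conditions fails at $L+1$, so $d^2\omega_L^{-2\beta}\lesssim\mathcal B(m)+d/n^2$. Also, $dn^{-\beta'}$ is $o(d/n)$ if $\beta>1$ and is at most $2\mathcal B(m)$ otherwise. Thus

$$d\,\mathcal E_n\lesssim\mathcal B(m)\log n+o(d/n).\tag{A.4}$$

(iii) Take $k=1$. Integrating $|\varphi|^2$ over $[|u|+\sqrt n,|u|+2\sqrt n]$ for $u\in\mathcal A_l$ shows that $\Gamma^{(l)}\gtrsim n^{3/2}\omega_l^{-2\gamma}$. If $L=0$ or $\omega_L^{2\gamma}\le dn^{3/2}$, then

$$\Lambda_n\lesssim n^{-\beta'}+n^{-3/2}\sum_{l=1}^L\omega_l^{2\gamma-2\beta}\lesssim d\,\omega_L^{-2\beta}+o(1/n).\tag{A.5}$$

Indeed, the sum is of the order of its last term if $\beta<\gamma$, and is $O(\log n)$ otherwise. For $\beta\le1$, the term $n^{-\beta'}$ is covered by $(\omega_L^2/n)^\beta\le(\omega_L^2/n)^\gamma\le d$. Now take the largest $L$ with $\omega_L^{2\gamma}\le dn^{3/2}$. ∎

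### A.4. Proof of Theorem 4.1

We first arrange that $\mathcal E_n=o(1/n)$. If $\beta\ge1+\alpha$, the choice in A.3(i) does this. If $\beta>\beta^*$, then (1.3) gives a $c>0$ such that, for large $m$ and all $\omega\ge\sqrt m$,

$$\omega^{-2\beta}/(m^{-\alpha}+\Pi_m(\omega))\le m^{-1-c}.$$

For $m=\lfloor n^{1-\eta}\rfloor$, this gives $\mathcal B(m)\lesssim dn^{\alpha\eta}m^{-1-c}$. Take $\eta$ small and use (A.4).

Let $\check x_j$ be the mean of coordinate $j$ over the first $\lceil\sqrt n\rceil$ observations, and let $\bar x_j'=\theta_j+\bar\varepsilon_j'$ be the mean over the others. For $\psi\in C_c^\infty$, let $V_j^\psi$ be the average of $\psi(x_{ij}-\bar x_j')$ over these other observations, minus its expectation. This expectation does not depend on $\boldsymbol\theta$. Set

$$\tilde f=\hat f+\sum_jf_j'(\check x_j)V_j^\psi .$$

By independence, the added sum has mean zero.

By Taylor's formula, the average of $\psi(\varepsilon_{ij}-\bar\varepsilon_j')$ equals the average of $\psi(\varepsilon_{ij})$, minus $\bar\varepsilon_j'\mathbb E\psi'(\varepsilon)$, plus a remainder. The remainder is $\bar\varepsilon_j'$ times a bounded variable that tends to zero in probability. Since $n(\bar\varepsilon_j')^2$ is uniformly integrable,

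$$\bar\varepsilon_j+V_j^\psi=\frac1n\sum_i\iota_\psi(\varepsilon_{ij})+o_{L^2}(n^{-1/2}),\qquad\iota_\psi(x)=x+\psi(x)-\mathbb E\psi-x\,\mathbb E\psi'.\tag{A.6}$$

Integration by parts gives $\mathbb E\psi'=\mathbb E\psi\mathsf s$. So $\iota_\psi\to\mathsf s/I$ in $L^2(p)$ when $\psi\to\mathsf s/I$ in $L^2(p)$. A diagonal argument gives $\psi=\psi_n$ for which (A.6) holds with $\mathsf s/I$ in place of $\iota_\psi$.

The $f_j'$ are uniformly bounded and uniformly Hölder. Hence, uniformly,

$$f_j(\bar x_j)=f_j(\theta_j)+f_j'(\theta_j)\bar\varepsilon_j+o_{L^2}(n^{-1/2}),\qquad f_j'(\check x_j)=f_j'(\theta_j)+o_{L^2}(1).$$

Also, $\check x_j$ is independent of $V_j^\psi$. By Theorem 3.1, the error in (4.1) is therefore a sum of $d$ independent terms, each with variance $o(1/n)$. Its mean is the bias of $\hat f$, which is $o(\sqrt{d/n})$. This proves (4.1).

After normalization, the linear term is a weighted sum of i.i.d. variables with weights $O(n^{-1/2})$, so Lindeberg's theorem applies. Finally, $\mathbb E\|\nabla f(\bar{\mathbf x})-\nabla f(\boldsymbol\theta)\|^2=o(d)$. ∎

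### A.5. Proof of Lemma 2

Let $\mu$ be a finite complex measure on $[-\delta,\delta]$, and put $\mu^\circ=\mu-\hat\mu(0)\delta_0$. Since $\mu^\circ$ has total mass zero,

$$\int\frac{|p*\mu|^2}{p}=|\hat\mu(0)|^2+\int\frac{|p*\mu^\circ|^2}{p}.$$

On $[-x_0,x_0]$, the density $p$ is bounded below and Plancherel's theorem applies. For $|x|>x_0$, we have $p*\mu^\circ(x)=\int p(x-t)\kappa(t)\mu^\circ(dt)$. We bound this using

$$\Big|\int g\,d\mu^\circ\Big|^2\lesssim\|g\|_{H^N}^2\int|\widehat{\mu^\circ}(u)|^2(1+|u|)^{-2N}du,\tag{A.7}$$

which holds for any finite measure. By Definition 2, $\|p(x-\cdot)\kappa\|_{H^N}^2/p(x)$ is integrable over $|x|>x_0$. Therefore

$$\int\frac{|p*\mu^\circ|^2}p\lesssim\int|\hat\mu(u)-\hat\mu(0)|^2M(u)\,du,\qquad M=|\varphi|^2+(1+|u|)^{-2N},$$

and $\int u^2M<\infty$.

For $|u|>\sqrt n$, we have $(1+|u|)^{-2N}\lesssim n^{-1}\varrho_n(u)$. So this range contributes at most a constant times

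$$n^{-1}|\hat\mu(0)|^2+\int|\hat\mu|^2d\nu_n+n^{-1}\int|\hat\mu|^2\varrho_n .$$

For $|u|\le\sqrt n$, write $\hat\mu(u)-\hat\mu(0)=\int g(t/\delta)\mu(dt)$ with $g(s)=(e^{-iu\delta s}-1)\kappa(s/2)$. Then $\|g\|_{H^N}\lesssim\delta|u|$. The rescaled form of (A.7) gives $|\hat\mu(u)-\hat\mu(0)|^2\lesssim n^{-1}u^2\int|\hat\mu|^2\varrho_n$. Altogether,

$$\int\frac{|p*\mu|^2}{p}\le\int|\hat\mu|^2d\mathcal S,\qquad\mathcal S=(1+C/n)\delta_0+C\nu_n+Cn^{-1}\varrho_n\,du .$$

Thus $\hat\mu\mapsto(p*\mu)/p$ extends to a contraction $T:L^2(\mathcal S)\to L^2(p)$. Its tensor power $T^{\otimes n}$ is also a contraction. For $\mathbf t\in[-\delta,\delta]^n$, it maps $e^{-i\langle\mathbf u,\mathbf t\rangle}$ to $\prod_ip(x_i-t_i)/p(x_i)$. Hence it maps $\hat\lambda$ to $(p^{\otimes n}*\lambda)/p^{\otimes n}$. Let the $\zeta_i$ have law $\mathcal S/\mathcal S(\mathbb R)$. Since $1\le\mathcal S(\mathbb R)\le1+C'/n$, (5.1) follows. ∎

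Below we use that $\mathbb E\zeta_1^2\lesssim1$ and $\mathbb P\{\zeta_1\ne0\}\lesssim1/n$. In particular, the number $Q$ of nonzero $\zeta_i$ has bounded moments of every order. We write $S=\sum_i\zeta_i$.

### A.6. Proof of Theorem 5.1

The upper bound and efficiency are Corollary 3.1(ii) and Theorem 4.1. Write $\mathrm{Hel}^2(M_0,M_1)=\int(\sqrt{M_0}-\sqrt{M_1})^2$.

**The term $d/n$.** Take $f_j=c\sin$, and compare $\boldsymbol\theta=0$ with $\boldsymbol\theta=(t,\dots,t)$, where $t=(ndI)^{-1/2}$. The squared Hellinger distance is at most $ndIt^2/4=1/4$, and the values of $f$ differ by an amount of order $\sqrt{d/n}$. Le Cam's two point bound gives $\mathcal R_n\gtrsim d/n$. This step does not use regularity.

**Two priors.** Let $\omega\ge1$, let $\mu_0,\mu_1$ be probability measures, and put $\Delta=|\int\sin(\omega t)\,d(\mu_1-\mu_0)|$. Let $M_s$ be the density of $(x_{1j},\dots,x_{nj})$ when $\theta_j\sim\mu_s$. We claim that

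$$\Delta\ge\frac{16}{\sqrt d}\ \text{ and }\ \mathrm{Hel}^2(M_0,M_1)\le\frac1{16d}\quad\Longrightarrow\quad\mathcal R_n\gtrsim d^2\Delta^2\omega^{-2\beta}.\tag{A.8}$$

Take $f_j(t)=c\,\omega^{-\beta}\sin(\omega t)$ and the priors $\mu_s^{\otimes d}$. By Chebyshev's inequality, $\sum_j\sin(\omega\theta_j)$ is within $d\Delta/4$ of its mean with probability at least $15/16$. Suppose that an estimator had error below $cd\Delta\omega^{-\beta}/4$ with probability at least $7/8$ everywhere. It would give a test between the priors with total error at most $3/8$. But the total variation distance between $M_0^{\otimes d}$ and $M_1^{\otimes d}$ is at most $1/4$, so this is impossible. This proves (A.8). For $\mathcal R_n(\beta,\mathcal P_\gamma)$, the same argument allows different noise densities under the two priors.

**Choice of priors.** Fix an even density $w_1$ supported in $[-1/2,1/2]$ with $\sqrt{w_1}\in C^\infty(\mathbb R)$, and let $w(t)=\delta^{-1}w_1(t/\delta)$. For $\omega\ge n^{(1+\eta)/2}$ and $0<\tau\le1$, take

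$$\mu_0=\tfrac12\delta_0+\tfrac12w,\qquad\mu_1=\tfrac12\delta_0+\tfrac12w\,(1+\tau\sin\omega t).$$

Then $\Delta\ge\tau/8$ for large $n$, and $M_0\ge\frac12p^{\otimes n}$. Apply Lemma 2 to the image of $\mu_1-\mu_0$ under $t\mapsto(t,\dots,t)$. By the symmetry of $S$,

$$\mathrm{Hel}^2(M_0,M_1)\le\int\frac{(M_1-M_0)^2}{M_0}\lesssim\tau^2J(\omega),\qquad J(\omega):=\mathbb E|\hat w(S-\omega)|^2.$$

Since $\mathbb ES^2\lesssim n$, $J(\omega)\to0$ uniformly in this range of $\omega$. So $\tau^2=c/(1+dJ(\omega))$, with $c$ small, meets both conditions in (A.8). We obtain

$$\mathcal R_n\gtrsim\frac{d\,\omega^{-2\beta}}{d^{-1}+J(\omega)},\qquad\omega\ge n^{(1+\eta)/2}.\tag{A.9}$$

Let $m'\ge n^{1+\eta}$. The rapid decay of $\hat w_1$ gives $J(\omega)\le\mathbb P\{|S-\omega|\le\sqrt{m'}\}+O(1/d)$. The mass of $\varrho_n$ beyond $\sqrt{m'}$ is $O((n/m')^{(N-1)/2})$. For large $N$, Lemma 1(b) therefore applies at level $m'$ with $B=\alpha$. With Lemma 1(a), it gives $J(\omega)\lesssim\Pi_{m'}(\omega)+1/d$. Now (A.9) yields $\mathcal R_n\gtrsim\mathcal B(m')$.

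**Below the threshold.** If $\beta<\beta^*$, there are $c>0$ and infinitely many $m'$ for which some $\omega\ge\sqrt{m'}$ satisfies

$$\omega^{-2\beta}/\big((m')^{-\alpha}+\Pi_{m'}(\omega)\big)\ge(m')^{-1+c}.$$

For $n=\lfloor(m')^{1/(1+\eta)}\rfloor$, we get $\mathcal B(m')\gtrsim dn^{-\alpha\eta}(m')^{-1+c}$. For small $\eta$, this exceeds $d/n$ by a power of $n$. ∎

### A.7. Proof of Theorem 5.2

The upper bounds are in Corollary 3.1, and the term $d/n$ was treated in A.6.

(i) Take $\mu_0=w_1$ and $\mu_1=w_1(1+\sin\omega t)$. For $\mathbf x\in\mathbb R^n$, put

$$\Psi_{\mathbf x}(t)=\Big(w_1(t)\prod_ip(x_i-t)\Big)^{1/2},$$

so that $M_0(\mathbf x)=\|\Psi_{\mathbf x}\|_2^2$. Split $\Psi_{\mathbf x}=\Psi^-+\Psi^+$ into frequencies $|u|\le\omega/2$ and $|u|>\omega/2$. Then $\int(\Psi^-)^2e^{i\omega t}dt=0$ and $\Psi_{\mathbf x}^2-(\Psi^-)^2=\Psi^+(\Psi_{\mathbf x}+\Psi^-)$. Hence $|M_1-M_0|(\mathbf x)\le2\|\Psi^+\|_2\|\Psi_{\mathbf x}\|_2$, and

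$$\int\frac{(M_1-M_0)^2}{M_0}\le4\int\|\Psi^+\|_2^2\,d\mathbf x=4\,\mathbb P\{|Y_0+Y_1+\dots+Y_n|>\omega/2\}.$$

Here the $Y_i$ are independent, $Y_0$ has density $|\widehat{\sqrt{w_1}}|^2/2\pi$, and the others have density $|\widehat{\sqrt p}|^2/2\pi$. To check the equality, note that the density $\frac1{2\pi}\int|\hat\Psi_{\mathbf x}(u)|^2d\mathbf x$ has characteristic function $\iint\Psi_{\mathbf x}(t+s)\Psi_{\mathbf x}(t)\,dt\,d\mathbf x$. This factors into the characteristic functions of the $Y_i$.

The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) states that, for independent centered $X_i$ and $q\ge2$,

$$\mathbb P\Big\{\Big|\sum X_i\Big|>x\Big\}\le C_qx^{-q}\sum\mathbb E|X_i|^q+2\exp\Big(-c_qx^2\Big/\sum\mathbb EX_i^2\Big).$$

Apply it to $X_i=Y_i\mathbf 1\{|Y_i|\le\omega\}$ with $q>2(1+\alpha)$. The tail assumption gives $\mathbb EX_i^2\lesssim1$ and $\mathbb E|X_i|^q\lesssim\omega^{q-2(1+\alpha)}$. Adding the probability that some $|Y_i|>\omega$, we get

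$$\mathrm{Hel}^2(M_0,M_1)\lesssim n\omega^{-2(1+\alpha)}+e^{-c\omega^2/n}.$$

This is $o(1/d)$ for $\omega=C\sqrt{n\log n}$ with $C$ large. Since $\Delta\to1/2$, (A.8) proves (i).

(ii) First let $\alpha\le\gamma-3/2$, and put $r=\gamma-1/2\ge1+\alpha$. A function $g\in L^2$ lies in the Besov space $B^r_{2,\infty}$ exactly when $\int_{|u|>t}|\hat g|^2=O(t^{-2r})$. So $p\in B^r_{2,\infty}\cap L^\infty$. This space is preserved by composition with smooth functions vanishing at zero (Bahouri, Chemin and Danchin, 2011, Theorem 2.87), and by multiplication by smooth cutoffs. Since $p$ is positive, it contains $\kappa(\cdot/R)\sqrt p$ for every $R$.

For large $R$, the remainder $(1-\kappa(\cdot/R))\sqrt p$ lies in every $H^N$. This follows from Definition 2, because derivatives of $\sqrt p$ are $\sqrt p$ times polynomials in the ratios $p^{(s)}/p$. Hence part (i) applies.

Now let $\alpha>\gamma-3/2$. Summing over unit intervals and using the decay of $\hat w$, we find for all $a>0$ that

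$$\sup_y\mathbb E\big[|\hat w(\zeta_1+y)|^2;\,|\zeta_1|\ge a\big]\lesssim\sqrt n\,a^{-2\gamma}+n^{-1}(\delta a)^{-N}.\tag{A.10}$$

If $|S|<\omega/2$, then $|\hat w(S-\omega)|^2\lesssim(\delta\omega)^{-N}$. Otherwise some $i$ has $|\zeta_i|\ge\omega/(2Q_i+2)$, where $Q_i$ counts the nonzero steps other than $\zeta_i$. Condition on the other steps, apply (A.10), and sum over $i$. Since $Q_i$ has bounded moments,

$$J(\omega)\lesssim n^{3/2}\omega^{-2\gamma}+(\delta\omega)^{-N}.$$

For $\omega=(dn^{3/2})^{1/(2\gamma)}$, the product $\delta\omega$ grows like a positive power of $n$. So $J(\omega)\lesssim1/d$ for large $N$, and (A.9) finishes the proof. ∎

### A.8. Proof of Theorem 6.1(i)

All constants here are uniform over $\mathcal P_\gamma$. Its members are uniformly bounded and have uniformly bounded moments of every order. Fix $\eta\in(0,1/5)$. Hold out three blocks of $n_0=\lfloor n/\log n\rfloor$ observations. The number of remaining observations is $(1-o(1))n$. We still denote it by $n$, which affects none of the bounds.

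**An estimator for a candidate density.** For $q\in\mathcal P_\gamma$, build $G_j^q$ and $v_j^q$ as in Section 3, with $b=k=1$, as if the noise density were $q$. Put

$$U_j^q=\frac1{n'}\sum_{i\in I_1}\big(\varphi_q(D)^{-1}v_j^q\big)(x_{ij}),\qquad\hat f_q=\sum_j(G_j^q+U_j^q).$$

Let $p$ be the true density. Given $y_j$, the mean of $U_j^q$ is $(\varphi_p/\varphi_q)(D)v_j^q(\theta_j)$. Applying (2.1) on each $\mathcal A_l$ and using (A.3) shows that this is $O(n^{-\beta/2})$. The conditional variance is at most

$$\frac{\|p\|_\infty}{n'}\,\|\varphi_q(D)^{-1}v_j^q\|_2^2\lesssim n^{-3/2}\sum_{l=1}^L\omega_l^{2\gamma-2\beta}.$$

With (A.2), this shows that $\mathbb E(G_j^q+U_j^q-f_j(\bar x_j))^2$ obeys the bound (A.5). Taking $q=p$ and $L$ as in A.3(iii) proves the claim about known $p$ in Remark 5.

From now on, $L$ is the largest integer with $\omega_L\le\omega_\dagger$. If $L\ge1$, then $\omega_L^{2\gamma}\le dn^{5/2}\omega_L^{1-2\gamma}\le dn^{3/2}$, so (A.5) applies.

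**Bias from a wrong candidate.** Fix an even smooth $\varkappa$ that equals $1$ on $\{1/8\le|s|\le2\}$ and is supported in $\{1/16\le|s|\le4\}$. Let $\hat h_l(u)=\varkappa(u/\omega_l)$. Define

$$\mathcal Q_0(q)=\varphi_q^2\in H^3(-1,1),\qquad\mathcal Q_l(q)=h_l*q*q\in L^1(\mathbb R)\quad(1\le l\le L),$$

and let $\Delta_l=\|\mathcal Q_l(p)-\mathcal Q_l(q)\|$ in these spaces.

The function $g=\log(\varphi_p/\varphi_q)$ satisfies $g(0)=g'(0)=0$ and $|g''|\lesssim\Delta_0$ on $[-1,1]$. Apply (A.1) to $M(s)=\kappa(s)(e^{ng(s/\sqrt n)}-1)$. It shows that $\mathbb EG_j^q$ differs from $P_{\omega_0}f_j(\theta_j)$ by $O(\Delta_0n^{-\beta'/2})$. Fourier inversion of $\chi$ similarly gives $|c_n(p)-c_n(q)|\lesssim\Delta_0$. On $\mathcal A_l$,

$$\frac{\varphi_p}{\varphi_q}-1=\hat h_l\,(\varphi_p^2-\varphi_q^2)\cdot\frac{\hat h_l}{\varphi_q(\varphi_p+\varphi_q)}.$$

As multipliers on $L^\infty$, the two factors have norms at most $\Delta_l$ and $C\omega_l^{2\gamma}$. Consequently,

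$$|\mathbb E\hat f_q-f(\boldsymbol\theta)|\lesssim d\Big(\omega_L^{-\beta}+n^{-\beta'/2}\Delta_0+\sum_{l=1}^L\omega_l^{2\gamma-\beta}\Delta_l\Big).\tag{A.11}$$

**Estimating the $\mathcal Q_l$.** Let $\hat{\mathcal Q}_0(u)$ be the average of $\cos(u(x_{ij}-x_{i'j}))$ over all $j$ and over $n_0$ disjoint held-out pairs. Its mean squared error in $H^3(-1,1)$ is $O(\tau_0^2)$, where $\tau_0^2=1/(n_0d)$.

Let $I',I''$ be two held-out blocks, and let $y_j'$ be the mean of the third. Put $a=n^{2\eta-1/2}$. For $|z|\le n^\eta/\omega_l$, define

$$\hat{\mathcal Q}_l(z)=\frac1{dn_0^2}\sum_j\sum_{i\in I',\,i'\in I''}h_l(x_{ij}-x_{i'j}-z)\,\kappa\Big(\frac{x_{ij}-y_j'}a\Big),$$

and set $\hat{\mathcal Q}_l(z)=0$ elsewhere. In this subsection, negligible means $O(n^{-B})$ for every $B$.

By Definition 3 and integration by parts, $h_l*p(x)$ and $h_l*p*p(x)$ are $O((1+\omega_l|x|)^{-B})$ for every $B$. Thus $\mathcal Q_l(p)$ has negligible $L^1$-mass outside $|z|\le n^\eta/\omega_l$. Write $\kappa_j(x)=\kappa((x+\theta_j-y_j')/a)$. Given $y_j'$, the double average for coordinate $j$ has mean

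$$\int(h_l*p)(x-z)\,\kappa_j(x)\,p(x)\,dx .$$

Except with negligible probability, $|y_j'-\theta_j|\le a/4$, and then $\kappa_j=1$ on $[-a/4,a/4]$. Outside this interval, $\omega_l|x-z|\gtrsim n^{2\eta}$. So the conditional mean, which is bounded, differs negligibly in mean square from $\mathcal Q_l(p)(z)$.

Hoeffding's decomposition bounds the conditional variance of the double average by a constant times

$$n_0^{-2}\|h_l\|_2^2\|\kappa_j\|_2^2+n_0^{-1}\big(\|h_l*p\|_2^2+\|h_l*(p\kappa_j)\|_2^2\big)\lesssim\frac{a\omega_l}{n_0^2}+\frac{\omega_l^{1-2\gamma}}{n_0}\lesssim\frac{a\omega_l}{n_0^2}.$$

Here we used $|\widehat{p\kappa_j}|\lesssim\omega_l^{-\gamma}$ on the support of $\hat h_l$. This holds because $\|\hat\kappa_j\|_1\lesssim1$ and $\hat\kappa_j$ has negligible mass beyond $\omega_l/32$. Averaging over $j$ and integrating over $z$ gives

$$\mathbb E\|\hat{\mathcal Q}_l-\mathcal Q_l(p)\|_1^2\lesssim\tau_l^2:=\frac{n^{4\eta-1/2}}{\omega_ln_0^2d}.$$

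**Choosing the candidate.** Let $\hat p\in\mathcal P_\gamma$ minimize $\sum_{l=0}^L\|\hat{\mathcal Q}_l-\mathcal Q_l(q)\|^2/\tau_l^2$ up to an additive $1$. By separability, it can be chosen measurably from a countable set. For $q=\hat p$, the triangle inequality gives $\mathbb E\sum_l\Delta_l^2/\tau_l^2\lesssim L+1\lesssim\log n$.

The bias of $\hat f_{\hat p}$, conditionally on the held-out blocks, obeys (A.11). Its mean square is therefore at most a constant times

$$d^2\omega_L^{-2\beta}+\frac{d\log^2n}{n^{1+\beta'}}+n^{5\eta}dn^{-5/2}\max_{1\le l\le L}\omega_l^{4\gamma-1-2\beta}\ \lesssim\ n^{5\eta}d^2\omega_\dagger^{-2\beta}+o(d/n).$$

The last term on the left is absent if $L=0$. If $L\ge1$, we used $\omega_L^{4\gamma-1}\le dn^{5/2}$. The conditional variance is controlled by (A.5). As $\eta$ is arbitrary, the risk bound follows.

**Efficiency.** Let $\beta>\beta^\dagger$, and note that $\beta^\dagger>1$. For small $\eta$, the conditional bias has mean square $o(d/n)$, and the bound (A.5) is $o(1/n)$. It remains to choose $\psi$ in A.4 without knowing $p$.

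Take odd functions $\psi_1,\psi_2,\ldots\in C_c^\infty$ that are uniformly dense among odd continuous functions of compact support. By symmetry, $V_j^{\psi_r}$ needs no centering. Since $\mathbb E\iota_\psi\mathsf s=1$,

$$\mathbb E\iota_\psi^2-1/I=\mathbb E(\iota_\psi-\mathsf s/I)^2,$$

and the infimum of this quantity over the $\psi_r$ is zero.

For fixed $r$, estimate $\mathbb E\iota_{\psi_r}^2$ by substituting for $p$ the empirical law of the centered held-out observations in coordinate $1$. Bounded fourth moments make this estimate $L^1$-consistent uniformly over $\mathcal P_\gamma$. They also make (A.6) uniform over $\mathcal P_\gamma$. So there is a sequence $r_n\to\infty$ such that both kinds of normalized error, summed over $r\le r_n$, tend to zero uniformly.

Select the index $\hat r\le r_n$ with the smallest estimate. Then $\mathbb E\|\iota_{\psi_{\hat r}}-\mathsf s/I\|_{L^2(p)}^2\to0$ for every $p\in\mathcal P_\gamma$. The argument of A.4, applied conditionally on the held-out blocks, gives (4.1). ∎

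### A.9. Proof of Theorem 6.1(ii)

Let $p$ be the variance-gamma density with $\varphi(u)=(1+u^2)^{-\gamma/2}$. It is regular of order $\gamma$, and $p(x-t)\le C_pp(x)$ for $|t|\le1$. The term $d/n$ follows from A.6. Put

$$a=n^\eta\omega_\dagger,\qquad h=n^{-2\eta}/a,\qquad\omega=n^{3\eta}a .$$

**A second noise density.** Fix an even smooth density $\phi$ supported in $[-1,1]$ with $\hat\phi\ge0$, and let $\phi_h=h^{-1}\phi(\cdot/h)$. For a large integer $N$, define

$$\vartheta=\delta_0-\tau(\delta_0-\phi_h)^{*N},\qquad p_1=p*\vartheta,\qquad\hat\vartheta(u)=1-\tau\big(1-\hat\phi(hu)\big)^N\in[1-\tau,1].$$

If $\tau\le2^{-N-1}/C_p$ and $n$ is large, then $p_1\ge p/2$. Thus $p_1$ is a symmetric density. Its Fisher information is finite, because $\int p'(x-t)^2/p(x)\,dx\le C_pI$ for $|t|\le1$.

For $r\ge1$, we have $|\hat\vartheta^{(r)}(u)|\le\tau A_{r,N}(1+|u|)^{-r}$, with $A_{r,N}$ independent of $h\le1$. Choose $\tau=\tau(N)>0$ so small that also $\tau A_{r,N}\le1$ for $r\le N$. Then $\sup_N\tau(N)A_{r,N}<\infty$ for each $r$. By Leibniz's rule, one sequence $(C_r^0)$ ensures that $p,p_1\in\mathcal P_\gamma$ for every $N$ and $\eta$, once $n$ is large.

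**Priors that hide the change of noise.** Pair $p$ with $\mu_0$ and $p_1$ with $\mu_1$, where

$$\mu_0=w\,\big(1+\tfrac{1-\tau}2\sin\omega t\big),\qquad\mu_1=w\,\big(1+\tfrac12\sin\omega t\big).$$

Then $\Delta\ge\tau/8$. Let $\bar\mu_s$ be the image of $\mu_s$ under $t\mapsto(t,\dots,t)$. We have $M_1-M_0=p^{\otimes n}*\lambda$, where $\lambda=\bar\mu_1*\vartheta^{\otimes n}-\bar\mu_0$ is supported in $[-\delta,\delta]^n$ for large $n$. With $w_\omega(t)=w(t)\sin\omega t$ and $X=\prod_i\hat\vartheta(\zeta_i)\in[0,1]$, Lemma 2 gives

$$\mathcal D^2:=\int\frac{(M_1-M_0)^2}{p^{\otimes n}}\lesssim\mathbb E\Big|\hat w(S)(X-1)+\tfrac12\hat w_\omega(S)(X-1+\tau)\Big|^2.\tag{A.12}$$

In this subsection, negligible means $O(n^{-B})$, where $B$ can be made as large as we wish by increasing $N$. The event $Q>n^\eta$ has negligible probability, and we discard it.

Suppose first that at most one step exceeds $a$ in absolute value. Denote it by $\zeta$, with $\zeta=0$ if there is none. Then $|S-\zeta|\le n^\eta a$. Since $|1-\hat\vartheta(u)|\lesssim|hu|^{2N}$, the difference $X-\hat\vartheta(\zeta)$ is negligible. Both terms in (A.12) are then negligible:

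- The factor $\hat w(S)$ is negligible unless $|S|\le a$. In that case $h|\zeta|\le2n^{-\eta}$, so $\hat\vartheta(\zeta)-1$ is negligible.
- The factor $\hat w_\omega(S)$ is negligible unless $\big||S|-\omega\big|\le a$. In that case $h|\zeta|\ge n^\eta/2$, so $\hat\vartheta(\zeta)-1+\tau$ is negligible.

Suppose next that two steps exceed $a$. Take a union bound over their positions. Apply (A.10) to one of them, and use for the other that $\mathbb P\{|\zeta_1|>a\}\lesssim a^{1-2\gamma}$ up to a negligible term. For large $N$, this gives

$$\mathcal D^2\lesssim n^2\cdot a^{1-2\gamma}\cdot\sqrt n\,a^{-2\gamma}=n^{5/2}a^{1-4\gamma}\le n^{-5\eta}/d,$$

where we used $4\gamma-1>5$.

**From $\mathcal D$ to the Hellinger distance.** Put $R_t=p(\cdot-t)/p$ and $\mathcal L=\int w(t)\prod_iR_t(x_i)\,dt$. Then $M_0\ge\frac12\mathcal L\,p^{\otimes n}$. For $|t|\le1$, we have $C_p^{-1}\le R_t\le C_p$ and $\mathbb E_pR_t=1$. Also, $\mathbb E_p(R_t-1)^2\lesssim\mathrm{Hel}^2(p,p(\cdot-t))\lesssim t^2$. Taylor's formula therefore gives $\mathbb E_pR_t^{-s}\le1+C_st^2$ for every $s>0$.

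By Jensen's inequality, $\mathcal L^{-s}$ has bounded expectation under $p^{\otimes n}$. Hence the event $E=\{\mathcal L<n^{-\eta}\}$ has negligible probability under $p^{\otimes n}$. Splitting the Hellinger integral over $E^c$ and $E$, we get

$$\mathrm{Hel}^2(M_0,M_1)\le\int_{E^c}\frac{(M_1-M_0)^2}{M_0}+\int_E|M_1-M_0|\le2n^\eta\mathcal D^2+\mathcal D\Big(\int_Ep^{\otimes n}\Big)^{1/2}=o(1/d).$$

Now (A.8) gives $\mathcal R_n(\beta,\mathcal P_\gamma)\gtrsim d^2\omega^{-2\beta}=n^{-8\beta\eta}d^2\omega_\dagger^{-2\beta}$. Since $\eta>0$ is arbitrary, the proof is complete. ∎
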